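# On the convergence rate of unpenalized MLEs for Erlang mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin et al. (2019) proved the consistency of penalized maximum likelihood estimators (MLEs) for Erlang mixtures. We study the MLE of the common scale when all shapes $1,\dots,M$ are fitted without a penalty. The data come from a finite Erlang mixture with largest shape $K\le M$ that is left truncated at a positive point or has an exponential component. For fixed $M>K$, the rate of convergence is random: the error has exact order $n^{-1/(2R)}$, where $R$ takes each of the values $1,\dots,M-K+1$ with positive limiting probability. We find the joint limit law of the exponent and the rescaled error. If $M\to\infty$ and $M=o(\log n)$, the error is $n^{-(1+o_p(1))/(2M)}$. The estimator is consistent if and only if $M=o(\log n)$.

*Keywords:* Erlang mixture; Common scale parameter; Random rate of convergence; Consistency

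## 1. Introduction

An Erlang mixture of order $m$ has density

$$\sum_{j=1}^m\alpha_j\frac{x^{\gamma_j-1}e^{-x/\theta}}{\theta^{\gamma_j}(\gamma_j-1)!},\qquad x>0,\tag{1.1}$$

with positive weights $\alpha_j$, positive integer shapes $\gamma_1<\dots<\gamma_m$ and a common scale $\theta$. It is a standard model for insurance losses. See Lee and Lin (2010) and Verbelen et al. (2015). As the shapes are unknown, one starts from a long list of candidates and prunes it. Yin and Lin (2016) prune with the iSCAD penalty, and Yin et al. (2019) prove that the resulting estimators of the weights, scale and order are consistent.

That penalty acts only on the weights, and its purpose is sparsity. We ask whether pruning is also needed for the scale. A mixture with scale $\theta_0$ is also an infinite Erlang mixture with any smaller scale (Willmot and Woo, 2007). Surplus shapes therefore let the fitted scale slide downwards at almost no cost in fit.

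We determine how far the MLE slides when the candidates are $1,\dots,M$. The true mixture has largest shape $K\le M$, and is truncated at a positive point or contains the shape 1. For fixed $M>K$, each of the rates

$$n^{-1/2},\ n^{-1/4},\ \dots,\ n^{-1/(2(M-K+1))}$$

occurs with positive limiting probability under one and the same distribution. Moreover, with probability tending to one, at most one of the surplus shapes $K+1,\dots,M$ gets weight zero. When $M$ may grow with $n$, the scale is estimated consistently exactly when $M=o(\log n)$.

Slow rates in over-fitted mixtures go back to Chen (1995). The closest work is Ho and Nguyen (2016), who identify Gamma components with equal scales and shapes one apart as a singular configuration. With shapes and scales free, they obtain minimax lower bounds there, but not the rate of the MLE. Le et al. (2026) obtain limit laws under strong identifiability, which fails here. For singular information matrices, Rotnitzky et al. (2000) and Radchenko (2008) give limit laws with a deterministic rate for each coordinate. A boundary can split the behavior of an estimator into two regimes, as in Lee (1993). We know of no earlier example in which arbitrarily many rates coexist, and of no earlier consistency threshold for the Erlang scale.

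Section 2 sets up the likelihood and the limit variables. Section 3 contains the results and their proofs.

## 2. The unpenalized likelihood

Let $X_1,\dots,X_n$ be a random sample from (1.1), with scale $\theta_0$ and $\gamma_m=K$, left truncated at a known $l\ge0$. Throughout, we assume

$$l>0\quad\text{or}\quad\gamma_1=1.\tag{A}$$

Let $\hat h$, with scale $\hat\theta$, be any measurable global maximizer of the likelihood over the truncated mixtures with shapes in $\{1,\dots,M\}$ and $\theta>0$. Here $M\ge K$ is nonrandom. A maximizer exists because each truncated component density tends to zero at every $x>l$ as $\theta\to0$ or $\infty$.

By scale equivariance we take $\theta_0=1$. With $\beta=1/\theta-1$, the candidate densities are

$$h(x)=P(x)e^{-(1+\beta)x},\quad x>l,\qquad P(x)=\sum_{j=0}^{M-1}p_jx^j,\quad p_j\ge0,\tag{2.1}$$

where $p_j>0$ means that shape $j+1$ is used. The true density is $h_0=Qe^{-x}$, with $Q=\sum q_jx^j$ of degree $K-1$. Condition (A) says that $Q(l)>0$.

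Put $\nu(f)=\sum_if(X_i)-nEf(X_1)$ and $s=h/h_0-1$. Then $\hat h$ maximizes

$$\ell_n(h)=\sum_i\log\frac{h(X_i)}{h_0(X_i)}-n\int_l^\infty(h-h_0)=\nu(s)-\sum_i\{s-\log(1+s)\}(X_i)\tag{2.2}$$

over all functions (2.1), normalized or not, since the best multiple of any $h$ is a density.

The change of scale is described by $Q(x)e^{\beta x}=\sum_{j\ge0}w_j(\beta)x^j$. Let $d_j=j-\max\{k\le j:q_k>0\}$. If there is no such $k$, then $w_j=0$ and we set $d_j=\infty$. Otherwise

$$w_j(\beta)=c_j\beta^{d_j}\{1+O(\beta)\},\qquad c_j=q_{j-d_j}/d_j!>0.\tag{2.3}$$

For complex $z$ and $|\beta|\le1/8$, we have $\sum_{i\ge k}|\beta z|^i/i!\le(8|\beta|)^ke^{|z|/8}$. Hence

$$\Big|\sum_{j\ge J}w_j(\beta)z^j\Big|\le Q(|z|)(8|\beta|)^{J-K+1}e^{|z|/8},\qquad J\ge K.\tag{2.4}$$

Write $r=d_M=M-K+1$ and $F=\{0\le j\le M:d_j<r\}$.

We now define the limit variables for fixed $M>K$. Equip the polynomials $u=\sum_{j=0}^Mu_jx^j$ with the inner product

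$$\langle u,v\rangle=\int_l^\infty\frac{u(x)v(x)}{Q(x)}e^{-x}dx,$$

and let $Z$ be a standard Gaussian vector in this space. Let $t(u)=-u_M/c_M$, and let $U$ be the projection of $Z$ onto the cone

$$\mathcal C=\{u:\ t(u)\ge0,\ \ u_j\ge-c_jt(u)\text{ if }d_j=r,\ \ u_j\ge0\text{ if }d_j>r\}.\tag{2.5}$$

Put $\mu_j=\langle Z-U,x^j\rangle$ and $\kappa=\sum_{d_j=r}c_j\mu_j$. The cone is generated by $\pm x^j$ for $j\in F$, by $x^j$ for the other $j<M$, and by $g=-\sum_{d_j=r}c_jx^j$. Therefore

$$\mu_j=0\ (j\in F),\qquad\mu_j\le0\ (j<M),\qquad\kappa\ge0,\qquad\kappa\,t(U)=0.\tag{2.6}$$

Define

$$T_k=\max\{-U_j/c_j:\ d_j=k\},\qquad1\le k\le r,$$

except that, when $\kappa>0$, the maximum defining $T_{r-1}$ also includes

$$T^*=-\frac1{r\kappa}\sum_{1\le j\le M,\ j\notin F}\mu_jU_{j-1}.$$

Note that $T_r=t(U)$. Finally, let $R$ be the largest $k$ with $T_k>0$, and let $R=1$ if there is none.

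## 3. Main results

Write $L=\log n$, $\bar X$ for the sample mean and $X_{(n)}$ for the sample maximum. "With high probability" means with probability tending to one. Constants $C$ may depend on $h_0$, and factors $n^{o(1)}$ are nonrandom. The first lemma holds for every sample.

**Lemma 3.1.** *Let $\Lambda_j=\sum_iX_i^j/\hat P(X_i)-n\int_l^\infty x^je^{-(1+\hat\beta)x}dx$ for $0\le j\le M$. Then*

$$\Lambda_j\le0\ \text{ and }\ \hat p_j\Lambda_j=0\quad(j<M),\qquad\sum_{j=1}^M\hat p_{j-1}\Lambda_j=0,\tag{3.1}$$

$$(\bar X-l)/M\le\hat\theta\le\bar X-l,\qquad\hat\theta\le X_{(n)}/M.\tag{3.2}$$

**Proof.** At $\hat h$ we have $\partial\ell_n/\partial p_j=\Lambda_j$ and

$$-\partial\ell_n/\partial\beta=n\bar X-n\int_l^\infty x\hat h=\sum_{j=1}^M\hat p_{j-1}\Lambda_j.$$

This gives (3.1) and shows that $\hat h$ has mean $\bar X$. Since $\hat P(x+l)$ has nonnegative coefficients, $\hat h(x+l)$ is an untruncated mixture with scale $\hat\theta$ and shapes at most $M$. Its mean $\bar X-l$ thus lies in $[\hat\theta,M\hat\theta]$.

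Suppose that $X_{(n)}/M<\theta<\hat\theta$. Expanding $e^{(1/\theta-1/\hat\theta)x}$ writes $\hat h$ as a mixture of the truncated Erlang densities $g_k$ of scale $\theta$, with positive weight on every large shape $k$. The mean of $g_k$ is at least $k\theta$, so $g_{k+1}(X_i)/g_k(X_i)\le X_i/(k\theta)<1$ for $k\ge M$. Moving all weight above $M$ to shape $M$ strictly increases the likelihood, a contradiction. □

The proofs of Lemmas 3.2, 3.6 and 3.7 use only that $\hat h$ is a density of the form (2.1) satisfying $\ell_n(\hat h)\ge0$ and the first part of (3.2). These properties survive a shift of the origin to $l$. In those three proofs we therefore take $l=0$ and $Q(0)>0$.

**Lemma 3.2.** *If $M\le2L$, then with high probability*

$$n\int(\hat h^{1/2}-h_0^{1/2})^2\le L^3,\qquad\sup_{[l,l+2L]}\big(|\hat h-h_0|+|\hat h'-h_0'|\big)\le L^Cn^{-1/2}.\tag{3.3}$$

*If $M=o(L)$, then also $|\hat\beta|\le C(L^Cn^{-1/2})^{1/M}\to0$ with high probability.*

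**Proof.** The first bound is the usual bracketing argument (cf. Wong and Shen, 1995). By (3.2), $b=1/\hat\theta\in[1/(2K),2M]$ with high probability. On a grid of mesh $n^{-2}$, round the weights up, and round $b$ up in the factors $b^k$ and down in $e^{-bx}$. This bounds $\hat h$ by one of $e^{O(L^2)}$ nonrandom functions $\bar h$ with $\int\bar h\le1+1/n$.

If the first bound fails, then $n\int(\bar h^{1/2}-h_0^{1/2})^2\ge L^3/2$. For each such $\bar h$,

$$\Pr\Big(\prod_i\frac{\bar h(X_i)}{h_0(X_i)}\ge1\Big)\le\Big(\int(\bar hh_0)^{1/2}\Big)^n\le e^{1/2-L^3/4},$$

and a union bound applies.

It follows that $\int|\hat h-h_0|\le2L^{3/2}n^{-1/2}$. The $k$th Taylor coefficient of $\hat h$ is at most $b(2b)^k/k!$ in modulus, and that of $h_0$ at most $2^k/k!$. So $\hat h-h_0$ is within $n^{-1}$, in $C^1[0,2L]$, of a polynomial $f$ of degree $N=O(L^2)$. Markov's inequality $\sup|f'|\le N^2L^{-1}\sup|f|$ on $[0,2L]$ implies $\sup|f|\le4N^2L^{-1}\int_0^{2L}|f|$. These two inequalities give the second bound.

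Let $Sf(x)=f(x+1)$. The operator $(S-e^{-b})^M(S-e^{-1})^{K-1}$ annihilates $\hat h$. It maps $h_0$ to a fixed nonzero multiple of $(e^{-1}-e^{-b})^Me^{-x}$. Evaluating at $0$ gives $|e^{-1}-e^{-b}|^M\le C2^ML^Cn^{-1/2}$ when $M=o(L)$, which proves the last claim. □

**Lemma 3.3.** *Fix $M>K$. Almost surely, exactly one of $t(U)$ and $\kappa$ is positive, the numbers $U_j/c_j$ with $1\le d_j<r$ are nonzero and distinct, and $T^*\ne0$ if $\kappa>0$. Moreover, $\Pr(R=k)>0$ for $k=1,\dots,r$.*

**Proof.** If $\kappa=0$, then $U$ is also the projection of $Z$ onto $\mathcal C+\mathbb Rg$. Adding $ag$ to $Z$ adds $ag$ to that projection, and $t(g)=1$. By Fubini's theorem, $\Pr(\kappa=t(U)=0)=0$. With (2.6), this proves the first claim.

For $j\in F$, adding $ax^j$ to $Z$ adds $ax^j$ to $U$ and leaves $\mu$ unchanged. For $j=M-1$, it changes $T^*$ by $-a\mu_M/(r\kappa)$, where $c_M\mu_M\ge\kappa>0$. Fubini's theorem gives the next two claims.

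We have $R=r$ when $Z$ is interior to $\mathcal C$. For $k<r$, let $u_j=-1$ if $d_j=k$, $u_j=1$ for the other $j\in F$, and $u_j=0$ for $j\notin F$. Let $v$ satisfy $\langle v,x^j\rangle=1_{\{j=M\}}$. At $Z=u+v$ we have $U=u$, $\kappa=c_M$ and $T^*=-u_{M-1}/c_{M-1}$. Thus $\kappa>0$, $T_k>0$, and $T_i<0$ for the other $i<r$. These strict inequalities persist in a neighborhood of $u+v$. □

**Theorem 3.1.** *Assume (A), fix $M>K$ and put $r=M-K+1$. Let $R_n$ be the element of $\{1,\dots,r\}$ nearest to $-\log n/(2\log|1-\hat\theta/\theta_0|)$, with any convention for ties and undefined values. Then*

$$\Big(R_n,\ n^{1/(2R_n)}\,\frac{\theta_0-\hat\theta}{\theta_0}\Big)\ \xrightarrow{d}\ \big(R,\ T_R^{1/R}\big).\tag{3.4}$$

*Here $T_R\ne0$ almost surely, and $R$ takes each value $1,\dots,r$ with positive probability. With high probability, at most one of the shapes $j+1$, $j\in F$, has fitted weight zero.*

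*If also $\gamma_1=1$ and $\gamma_{i+1}-\gamma_i\le r$ for all $i$, then $\Pr(R=r)=1/2$, and the fitted order is $M$ or $M-1$, each with limiting probability $1/2$.*

**Proof.** Steps 1 and 2 follow the cone method of Chernoff (1954) and Self and Liang (1987), which detects only the slowest rate. The other rates come from the exact identity in (3.1).

*Step 1: local expansion.* Put $p_M=0$ and $u_j=\sqrt n\{p_j-w_j(\beta)\}$ for $j\le M$. Then $s=n^{-1/2}\sum_{j\le M}u_jf_j(\cdot,\beta)$, where

$$f_j(x,\beta)=\frac{x^je^{-\beta x}}{Q(x)}\quad(j<M),\qquad f_M(x,\beta)=\frac{e^{-\beta x}\sum_{i\ge M}w_i(\beta)x^i}{w_M(\beta)Q(x)}.$$

By (2.3), (2.4) and Cauchy's estimate, these functions are analytic in $\beta$ near $0$, with $f_j(x,0)=x^j/Q(x)$ and $|f_j|+|\partial_\beta f_j|\le Ce^{x/4}$. Define $Z_n$ by $\langle Z_n,u\rangle=n^{-1/2}\nu(u/Q)$. For any random $\beta=o_p(1)$, writing $f_j(\cdot,\beta)=f_j(\cdot,0)+\int_0^\beta\partial_\beta f_j$ gives

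$$n^{-1/2}\nu(f_j)=\langle Z_n,x^j\rangle+o_p(1),\qquad n^{-1}\sum_i(f_jf_k)(X_i)=\langle x^j,x^k\rangle+o_p(1).\tag{3.5}$$

By Lemma 3.2, $\hat\beta=o_p(1)$ and $\sup_{[l,l+1]}|\hat s|=o_p(1)$. The function $s-\log(1+s)$ is nonnegative, and is at least $s^2/4$ for $|s|<1$. Keep only the observations in $[l,l+1]$ in the last sum of (2.2). The Gram matrix of the $x^j/Q$ on that interval is positive definite, so for some $c>0$, with high probability,

$$0\le\ell_n(\hat h)\le O_p(\|\hat u\|)-c\|\hat u\|^2.$$

Hence $\hat u=O_p(1)$. Since $\max_ie^{X_i/4}=o_p(\sqrt n)$, (2.2) and (3.5) also give

$$\ell_n(h)=\langle Z_n,u\rangle-\tfrac12\|u\|^2+o_p(1)\quad\text{whenever }u=O_p(1),\ \beta=o_p(1).\tag{3.6}$$

*Step 2: projection.* From $\hat u_M=-\sqrt nw_M(\hat\beta)$ we get $\sqrt n\hat\beta^r=t(\hat u)+o_p(1)$. Since $K<M$, $d_K=1$ and $\hat p_K\ge0$, the negative part of $\hat\beta$ is $O_p(n^{-1/2})$. As $r\ge2$, this gives $t(\hat u)\ge-o_p(1)$. The constraints $\hat u_j\ge-\sqrt nw_j(\hat\beta)$ now show that the distance from $\hat u$ to $\mathcal C$ is $o_p(1)$.

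Conversely, let $u$ be interior to $\mathcal C$. The parameters $\beta=\{t(u)/\sqrt n\}^{1/r}$ and $p_j=w_j(\beta)+u_j/\sqrt n$, $j<M$, are admissible for large $n$, and their local parameter tends to $u$.

By the central limit theorem, $Z_n\xrightarrow{d}Z^\circ=Z-\langle Z,Q\rangle Q$. Apply (3.6) to $\hat h$ and to a countable dense set of interior points. It follows that in every weak limit $(Z^\circ,U^\circ)$ of $(Z_n,\hat u)$, the point $U^\circ$ maximizes $\langle Z^\circ,u\rangle-\|u\|^2/2$ over $\mathcal C$. Since $\pm Q\in\mathcal C$, this means that $U^\circ=U-\langle Z,Q\rangle Q$. In particular, $U_j^\circ=U_j$ when $d_j\ge1$.

With $\tilde f_j=x^je^{-\hat\beta x}/Q$, we have $\Lambda_j=\nu(\tilde f_j)-\sum_i\{\tilde f_j\hat s/(1+\hat s)\}(X_i)$. As in (3.5),

$$n^{-1/2}\Lambda_j=\langle Z_n-\hat u,x^j\rangle+o_p(1),\qquad0\le j\le M.$$

So $(\hat u,n^{-1/2}\Lambda,\hat\beta)\xrightarrow{d}(U^\circ,\mu,0)$. By Skorokhod's theorem we may assume almost sure convergence. Relations (3.1) are preserved, because $\hat p$ is a function of $(\hat u,\hat\beta)$. Fix an outcome at which convergence and the conclusions of Lemma 3.3 hold. There, $\hat p_K\ge0$ gives

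$$\hat\beta\ge-O(n^{-1/2}).\tag{3.7}$$

Also, $\hat p_j\to q_j>0$ if $d_j=0$, while

$$\sqrt n\,\hat p_j=U_j+o(1)+\{c_j+o(1)\}\sqrt n\,\hat\beta^{d_j},\qquad1\le d_j<r.\tag{3.8}$$

*Step 3: selection of the rate.* If $t(U)>0$, then $R=r$ and $\sqrt n\hat\beta^r\to T_r$. By (3.7) and (3.8), eventually $\hat\beta>0$ and $\hat p_j>0$ for all $j\in F$.

Now let $\kappa>0$, so that $\sqrt n\hat\beta^r\to0$. By (3.1), with sums over $1\le j\le M$,

$$A_n:=\sum_{j\notin F}\hat p_{j-1}\Lambda_j=-\sum_{j\in F}\hat p_{j-1}\Lambda_j\ge0,$$

and $A_n=0$ if $\hat p_j>0$ for all $j\in F$. If $d_j=r$, then $d_{j-1}=r-1$ and $c_{j-1}=rc_j$. If $d_j>r$, then $\sqrt nw_{j-1}(\hat\beta)\to0$. Hence

$$A_n=-r\kappa T^*+o(1)+\{r\kappa+o(1)\}\sqrt n\,\hat\beta^{r-1}.\tag{3.9}$$

The quantities (3.8) and (3.9) are all nonnegative, and for large $n$ at least one is zero. Divide each by the positive coefficient in braces and group equal powers of $\hat\beta$. We obtain numbers $T_{k,n}\to T_k\ne0$ with

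$$\sqrt n\,\hat\beta^k\ge T_{k,n}\quad(1\le k<r),\qquad\text{with equality for some }k.$$

Suppose that equality holds at a given $k$ infinitely often. If $k>R$, then $k\ge2$ and $T_k<0$, contradicting (3.7). If $k<R$, then $\sqrt n\hat\beta^R\to0<T_R$ along that subsequence, contradicting the inequality at $R$. So eventually equality holds at $k=R$ only, and $\sqrt n\hat\beta^R\to T_R$. If $R\ge2$, (3.7) forces $\hat\beta>0$ eventually.

In both cases $n^{1/(2R)}\hat\beta\to T_R^{1/R}\ne0$. Since $1-\hat\theta=\hat\beta/(1+\hat\beta)$, we have $R_n=R$ eventually, and (3.4) follows.

If $j\in F$ and $\hat p_j=0$ infinitely often, the same argument gives $d_j=R$ and $-U_j/c_j=T_R$. By Lemma 3.3, there is at most one such $j$.

Under the additional conditions, $F=\{0,\dots,M-1\}$ and $\mathcal C$ is a half-space, so $\Pr(t(U)>0)=1/2$. On that event no weight vanishes for large $n$. On its complement $A_n=\hat p_{M-1}\Lambda_M$ with $\Lambda_M>0$ eventually, so exactly one weight vanishes. □

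**Example.** Let the data be exponential and $l=0$. Then $Z=\sum_{k\le M}\xi_k(-1)^k\mathcal L_k$, where the $\mathcal L_k$ are the Laguerre polynomials and the $\xi_k$ are independent standard normal variables. We have $T_M=\max(-\xi_M,0)$, and on $\{\xi_M>0\}$,

$$T_k=-\sum_{i=k}^{M-1}(-1)^{i-k}\binom ik\xi_i,\qquad k<M.$$

For $M=3$, Theorem 3.1 gives three regimes.

| Event | Probability | $1-\hat\theta/\theta_0$ behaves as | Fitted shapes |
|---|---|---|---|
| $\xi_3<0$ | $1/2$ | $(-\xi_3)^{1/3}n^{-1/6}$ | 1, 2, 3 |
| $\xi_3>0>\xi_2$ | $1/4$ | $(-\xi_2)^{1/2}n^{-1/4}$ | 1, 2 |
| $\xi_3>0,\ \xi_2>0$ | $1/4$ | $(2\xi_2-\xi_1)n^{-1/2}$ | 1, 3 |

We now let the number of candidates depend on $n$.

**Theorem 3.2.** *Assume (A), and let $M=M_n\ge K$ be nonrandom.*

*(i) If $M\to\infty$ and $M=o(\log n)$, then $\hat\theta<\theta_0$ with high probability, and*

$$1-\hat\theta/\theta_0=n^{-(1+o_p(1))/(2M)}.$$

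*(ii) $\hat\theta\to\theta_0$ in probability if and only if $M=o(\log n)$.*

The proof compares likelihoods. A smaller scale frees many coefficients from their sign constraints, and each free coefficient gains $1/2$ in log-likelihood on average (Lemma 3.5). Scales close to $\theta_0$ cannot match this gain (Lemmas 3.6 and 3.7).

**Lemma 3.4.** *Let $N\to\infty$ with $N=O(L)$. Let $\psi_1,\dots,\psi_N$ be nonrandom and orthonormal under $h_0$, with $|\psi_k(x)|\le Cn^{1/16}e^{x/16}$. Put $\zeta_k=n^{-1/2}\nu(\psi_k)$. Then the empirical Gram matrix of the $\psi_k$ is within $o_p(1)$ of the identity in operator norm. For nonrandom index sets $A$,*

$$\sum_{k\in A}\zeta_k^2=|A|+o_p(N),\qquad\sum_{k\in A}\max(\zeta_k,0)^2=|A|/2+o_p(N).$$

**Proof.** We have $E\psi_k^4\le Cn^{1/4}$. So the Gram matrix has expected squared Frobenius error at most $CN^2n^{-3/4}$, and the $\zeta_k$ have bounded fourth moments. By Bessel's inequality, $(E\psi_k)^2\le N^{-1/2}$ for all but $\sqrt N$ indices. By Lyapunov's theorem, $(\zeta_j,\zeta_k)$ tends to a standard bivariate normal along every sequence of distinct pairs of such indices. Truncation and Chebyshev's inequality give the two sums. □

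**Lemma 3.5.** *If $M\to\infty$ and $M=o(L)$, then $\ell_n(\hat h)\ge\{1/2-o_p(1)\}M$. If $cL\le M\le2L$ for some $c>0$, then there is $c'>0$ with $\ell_n(\hat h)\ge c'L$ with high probability.*

**Proof.** In the first case, fix $\eta\in(0,1)$ and take $N=\lfloor(1-\eta)M\rfloor$ and $\beta=n^{-1/((2-\eta)M)}$. In the second, take a small constant $\beta>0$, and then $N=\lfloor\eta L\rfloor$ with $\eta$ small. Either way $N\to\infty$, and for large $n$,

$$\beta\le\tfrac1{16},\quad32^N\le n^{1/16},\quad\sqrt n(8\beta)^r\to0,\quad\sqrt{N/n}\,(32/\beta)^Ne^{M/16}\to0.\tag{3.10}$$

It suffices to find $h$ of the form (2.1) with $\ell_n(h)=\{1/2+o_p(1)\}N$.

Let $\varphi=\sum_{k\le N}a_k\mathcal L_k(x-l)$ satisfy $E\varphi^2\le1$. Since $h_0\ge Q(l)e^{-x}$, we have $\sum a_k^2\le C$. The coefficient of $x^i$ in $\mathcal L_k(x-l)$ is at most $2^ke^l/i!$ in modulus. Therefore

$$|\varphi^{(i)}(0)|\le C2^N,\qquad|\varphi(x)|\le C2^N\sum_{i\le N}x^i/i!\le C32^Ne^{x/16}.\tag{3.11}$$

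So Lemma 3.4 applies to the orthonormal polynomials $\psi_1,\dots,\psi_N$ of $h_0$. For $s=n^{-1/2}\sum\zeta_k\psi_k$, each of $\nu(s)$, $nEs^2$ and $\sum_is(X_i)^2$ equals $\{1+o_p(1)\}N$. Also $\max_i|s(X_i)|=o_p(1)$, because $X_{(n)}\le2L$ with high probability.

Expand $(1+s)e^{\beta x}=\sum_j(1+e_j)(\beta x)^j/j!$. By (3.10) and (3.11), with high probability, for all $j$,

$$|e_j|\le C\sqrt{N/n}\,(2/\beta)^N\sum_{i\le N}j^i/i!\le e^{(j-M)/16}.$$

Thus $P=Q\sum_{j<r}(1+e_j)(\beta x)^j/j!$ has nonnegative coefficients and degree less than $M$. The corresponding $h$ satisfies $h/h_0=1+s+\rho$, where

$$\rho=-\sum_{j\ge r}(1+e_j)\beta^j\,\frac{x^je^{-\beta x}}{j!}.$$

Bound each term using $|1+e_j|\le2^{j+1}$ and $x^j/j!\le4^je^{x/4}$. This shows that $\nu(\rho)$ and $\{\sum_i\rho(X_i)^2\}^{1/2}$ are $O_p(\sqrt n(8\beta)^r)=o_p(1)$. The claim follows from (2.2). □

The next two proofs use the unit forward difference $\Delta$. If $G$ is a polynomial of degree less than $k$, Newton's formula $G(z)=\sum_{i<k}\binom zi\Delta^iG(0)$ gives

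$$|G(z)|\le\max_{[0,k]}|G|\sum_{i<k}\frac{2^i(|z|+k)^i}{i!}\le20^ke^{|z|/8}\max_{[0,k]}|G|,\qquad z\in\mathbb C.\tag{3.12}$$

**Lemma 3.6.** *Let $M\to\infty$, $M=o(L)$ and $\delta=n^{-a/M}$, with $a>1/2$ fixed. There is $c<1/2$ such that $\Pr(\hat\beta\le\delta,\ \ell_n(\hat h)>cM)\to0$.*

**Proof.** Work on the event that $\hat\beta\le\delta$, $X_{(n)}\le2L$ and (3.3) holds. If $\hat\beta<0$, then $f=\hat Pe^{|\hat\beta|x}$ has nonnegative Taylor coefficients, and

$$|\hat\beta|^K\hat P(0)\le f^{(K)}(0)\le\Delta^Kf(0)=\Delta^K(f-Q)(0)\le n^{-1/2+o(1)}.$$

Since $\hat P(0)\to Q(0)>0$, we have $|\hat\beta|\le\delta$ for large $n$, whatever the sign of $\hat\beta$.

Fix $\lambda\in(1/(2a),1)$ and $\eta\in(0,(1-\lambda)/2)$. Put $J=\lceil\lambda M\rceil$, $J'=\lceil\eta M\rceil$ and

$$G=\hat P-\sum_{j<J}w_j(\hat\beta)x^j,\qquad\tilde G=G\sum_{i<J'}\frac{(\delta-\hat\beta)^ix^i}{i!}.$$

By (2.4) and (3.3), $|G|\le n^{-1/2+o(1)}$ on $[0,M]$. By (3.12), $|G(z)|\le n^{-1/2+o(1)}e^{|z|/8}$.

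Write $\hat s=\tilde Ge^{-\delta x}/Q+\rho$. The two discarded Taylor tails carry the factors $(8\delta)^{J-K+1}=n^{-a\lambda+o(1)}$ and $(16\delta)^{J'}=n^{-a\eta+o(1)}$, the latter multiplied by $G$. So the entire function $Q\rho$ is bounded by $n^{-1/2-\tau}e^{|z|/3}$ for some $\tau>0$. By Cauchy's estimate, $|\rho|+|\rho'|\le Cn^{-1/2-\tau}e^{x/3}$ for $x\ge0$. Consequently,

$$\nu(\rho)=\int_0^\infty\rho'(x)\,\nu(1_{(x,\infty)})\,dx=o_p(1),\qquad\sum_i\rho(X_i)^2=o_p(1),$$

where we used $E|\nu(1_{(x,\infty)})|\le C\sqrt ne^{-2x/5}$. The bound on $G$ then gives $\max_i|\hat s(X_i)|=o_p(1)$.

Let $\varphi_k$ be the orthonormal polynomials, with positive leading coefficients, for the weight $e^{-(1+2\delta)x}/Q$ on $(0,\infty)$. Their three-term recurrence has positive coefficients, so $x^j$ is a nonnegative combination of $\varphi_0,\dots,\varphi_j$. The coefficients of $\tilde G$ of order at least $J+J'$ are nonnegative. Hence

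$$\tilde G=n^{-1/2}\sum_{k<M+J'}a_k\varphi_k,\qquad a_k\ge0\ \text{ for }k\ge J+J'.$$

The functions $\psi_k=\varphi_ke^{-\delta x}/Q$ are orthonormal under $h_0$. The weight exceeds a constant multiple of $e^{-2x}$, so the proof of (3.11), with $\mathcal L_k(2x)$, gives $|\psi_k|\le n^{o(1)}e^{x/16}$. By (2.2) and Lemma 3.4,

$$\ell_n(\hat h)\le\sum_ka_k\zeta_k-\{\tfrac12-o_p(1)\}\sum_ka_k^2+o_p(1).$$

Maximizing under the sign constraints and using Lemma 3.4 again, we get

$$\ell_n(\hat h)\le\tfrac12\{\lambda+\eta+(1-\lambda)/2+o_p(1)\}M.$$

The constant in braces is less than one. □

When $M$ is of order $L$, the likelihood need not be nearly quadratic. In that range we use the smoothness that nonnegative coefficients force on the fitted density.

**Lemma 3.7.** *If $M\le2L$ and $\delta_n>0$ tends to zero, then $\ell_n(\hat h)1_{\{|\hat\beta|\le\delta_n\}}=o_p(L)$.*

**Proof.** Fix $\eta\in(0,1)$. Choose $0<\varepsilon<\min(\eta,1/8)$ with $(4e\varepsilon/\eta)^\eta\le e^{-2}$, and let $x^*=(1+\varepsilon)L$. Since $n\int_{x^*}^\infty h_0\to0$, we may work on the event that $|\hat\beta|\le\delta_n$, $X_{(n)}\le x^*$ and (3.3) holds.

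Put $\omega=\sqrt{nh_0}$ and $W(f)=\nu(f/\omega)$, so that $EW(f)^2\le\int f^2$ for nonrandom $f$. Let $y=\omega(\sqrt{1+\hat s}-1)$ on $[0,x^*]$ and $y=0$ elsewhere, and write $\|y\|^2=\int y^2\le L^3$. The inequality $\log(1+s)\le2(\sqrt{1+s}-1)$ gives

$$\ell_n(\hat h)\le2W(y)-\|y\|^2+n\int_0^{x^*}(\hat h-h_0)\le2W(y)-\|y\|^2+o(1).\tag{3.13}$$

For an interval $I$ with orthonormal cosine basis $(\phi_k)_{k\ge0}$, let $Y_I^2=\sum_kW(\phi_k1_I)^2/(1+\pi^2k^2)$. Then $EY_I^2\le2$, and the Cauchy–Schwarz inequality gives

$$|W(f1_I)|\le Y_I\Big\{\int_I(f^2+|I|^2f'^2)\Big\}^{1/2},\qquad f\in C^1(I).\tag{3.14}$$

We bound $W(y)$ separately on $I_0=[0,2\varepsilon L]$, $I_1=[2\varepsilon L,(1-2\varepsilon)L]$ and $I_2=[(1-2\varepsilon)L,x^*]$.

*Step 1: the interval $I_0$.* By (3.3), $|\hat s|+|\hat s'|\le L^Cn^{-1/2}e^x$. So $y-\omega\hat s/2$ and its derivative are at most $L^Cn^{-1/2+3\varepsilon}$ on $I_0$.

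The $k$th Taylor coefficient of $\hat he^x=Q(1+\hat s)$ is at most $2^{k+1}/k!$ in modulus. By the choice of $\varepsilon$, its Taylor polynomial of degree $\lceil\eta L\rceil$ has error $O(n^{-2})$ in $C^1(I_0)$. Hence $y$ is within $n^{-1/10}$, in $C^1(I_0)$, of the nonrandom space

$$V=\{\omega f/Q:\ f\text{ a polynomial of degree at most }\lceil\eta L\rceil\}.$$

Let $Y$ be the norm of $W$ as a functional on $V$, for the norm $(\int_{I_0}f^2)^{1/2}$. Then $EY^2\le\dim V\le\eta L+2$. Applying (3.14) to the approximation error gives

$$|W(y1_{I_0})|\le Y(\|y\|+1)+Y_{I_0}.\tag{3.15}$$

*Step 2: removing the small shapes.* Let $J=K+\lceil L/\log(1/(8\delta_n))\rceil=o(L)$, and put

$$P_+=\sum_{j\ge J}\hat p_jx^j,\qquad G=\sum_{j<J}\{\hat p_j-w_j(\hat\beta)\}x^j,\qquad s_+=P_+e^{-\hat\beta x}/Q,$$

where $\hat p_j=0$ for $j\ge M$. By (2.4) and (3.3), $|G+P_+|\le n^{-1/2+o(1)}$ on $[0,2J]$. Since $P_+$ has nonnegative coefficients and $\Delta^JG=0$, for $0\le x\le J$,

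$$P_+(x)\le\frac{x^J}{J!}P_+^{(J)}(x)\le e^x\Delta^J(G+P_+)(x)\le n^{-1/2+o(1)}.$$

So $|G|\le n^{-1/2+o(1)}$ on $[0,J]$. By (3.12), (2.4) and Cauchy's estimate, $\rho=\hat s-s_+$ satisfies

$$|\rho|+|\rho'|\le n^{-1/2+o(1)}e^{x/4},$$

which is $o(1)$ on $[0,x^*]$.

Let $y_+=\omega(\sqrt{1+s_+}-1)$. On $[\varepsilon L,x^*]$ we have $|s_+'|\le(3L/x)s_+$. So the denominator in

$$y-y_+=\frac{\omega\rho}{\sqrt{1+\hat s}+\sqrt{1+s_+}}$$

is at least one and has bounded logarithmic derivative. It follows that

$$|y-y_+|+|y'-y_+'|\le n^{-\varepsilon/5}\quad\text{on }[\varepsilon L,x^*].\tag{3.16}$$

*Step 3: smoothness of $y_+$.* We claim that

$$|y_+'|\le5y_+\ \text{ on }I_2,\qquad\int_{I_1}y_+'^2\le\frac{C_\varepsilon}L\int_{\varepsilon L}^{x^*}y_+^2.\tag{3.17}$$

We may assume $P_+\ne0$. As $\log P_+$ is convex in $\log x$, we have $(\log P_+)''\ge-M/x^2$. Also $|(\log Q)''|\le K^2/x^2$. Now $\log y_+=\log\omega+\Psi(\log s_+)$, where $\Psi(z)=\log(\sqrt{1+e^z}-1)$ satisfies $1/2\le\Psi'\le1$ and $\Psi''\ge-e^z/4$. On $[\varepsilon L,x^*]$, therefore,

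$$|(\log y_+)'|\le1+3L/x,\qquad(\log y_+)''\ge-C_\varepsilon(L^{-1}+s_+).$$

The first inequality proves the claim on $I_2$. Together with (3.16) and $\|y\|^2\le L^3$, it also gives $y_+\le C_\varepsilon L^{3/2}$.

On $[\varepsilon L,(1-\varepsilon)L]$ we have $\omega^2\ge Q(0)n^\varepsilon$, and thus $s_+\le1/L$. There the second inequality becomes

$$(y_+y_+')'\ge2y_+'^2-C_\varepsilon y_+^2/L.$$

Let $\chi$ be the trapezoidal function supported on this interval and equal to one on $I_1$. Multiply by $\chi^2$, integrate by parts, and use $2|\chi\chi'y_+y_+'|\le\chi^2y_+'^2+\chi'^2y_+^2$. We get

$$\int\chi^2y_+'^2\le\int(C_\varepsilon\chi^2/L+\chi'^2)y_+^2.$$

Since $|\chi'|\le1/(\varepsilon L)$, this proves (3.17).

*Step 4: conclusion.* Cut $I_1$ into at most $\sqrt L$ intervals of length at most $2\sqrt L$. Cut $I_2$ into at most $3\varepsilon L+1$ intervals of length at most one. By (3.14)–(3.17), $|W(y)|\le\Xi(\|y\|+1)$, where

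$$\Xi=Y+Y_{I_0}+C_\varepsilon\Big(\sum_{I\subset I_1}Y_I^2\Big)^{1/2}+C\Big(\sum_{I\subset I_2}Y_I^2\Big)^{1/2}.$$

For large $n$, $E\Xi^2\le C\eta L$, with $C$ independent of $\eta$ and $\varepsilon$. By (3.13), $0\le\ell_n(\hat h)\le\Xi^2+2\Xi+o(1)$. Since $\eta$ is arbitrary, the lemma follows. □

**Proof of Theorem 3.2.** (i) Lemmas 3.5 and 3.6 show that, for each $a>1/2$, $\hat\beta>n^{-a/M}$ with high probability. Lemma 3.2 gives $\hat\beta\le n^{-(1-o(1))/(2M)}$ with high probability. Since $1-\hat\theta=\hat\beta/(1+\hat\beta)$ and $L/M\to\infty$, the claim follows.

(ii) Sufficiency is part of Lemma 3.2. If $M\ne o(L)$, then along a subsequence either $M\ge2L$, or $cL\le M\le2L$ for some $c>0$. In the first case, (3.2) gives $\hat\theta\le X_{(n)}/(2L)\le3/4$ with high probability, so $\hat\theta$ is inconsistent. In the second, consistency would provide $\delta_n\to0$ with $\Pr(|\hat\beta|\le\delta_n)\to1$. Lemma 3.7 would then give $\ell_n(\hat h)=o_p(L)$, contradicting Lemma 3.5. □
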